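# LEARNING ENTRY-WISE REGULARIZATION FOR SPARSE RECOVERY ON ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning-based sparse recovery algorithm can give every coordinate its own regularization parameter and fit these parameters on past problems. The existing analysis assumes a well-conditioned design, promises a logarithmic gain, and needs more training problems than coordinates. We determine what entry-wise regularization achieves with no eigenvalue assumption. Consider $n$ observations of a signal in $\mathbb R^d$ with independent bounded entries, about $s$ of them nonzero. With the best common parameter, the Lasso can have prediction error of order $s/\sqrt n$. We give a polynomial-time rule that turns $m$ training problems into weights for which the Lasso has expected prediction error

$$O\left(\frac sm\Big(\frac{\log d}{n}\Big)^{1/2}+s\Big(\frac{\log d}{n}\Big)^{3/4}\right)$$

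on every design with normalized columns. Both terms are optimal up to constants. Learning therefore improves the exponent of the rate from $1/2$ to exactly $3/4$, and about $(n/\log d)^{1/4}$ problems are necessary and sufficient to learn all $d$ parameters. Learning the shape of the penalty as well, among convex functions or mixtures of MCP and SCAD, can gain only logarithmic factors. The upper bound extends to Gaussian designs with arbitrary covariance.

## 1 INTRODUCTION

Estimating a sparse vector $\beta^*\in\mathbb R^d$ from observations $y=X\beta^*+\varepsilon\in\mathbb R^n$ is a basic task in statistics and signal processing. In imaging and genomics, the columns of $X$ are often strongly correlated, and this affects the accuracy of classic algorithms. For unit noise and $s$ coefficients of unit size, exhaustive search has prediction error $O(s\log d/n)$ on every design (Raskutti et al., 2011). The Lasso attains this *fast rate* under a restricted eigenvalue condition (Bickel et al., 2009). In general it attains only the *slow rate* $s\sqrt{\log d/n}$, and for worst-case signals no separable convex penalty improves the exponent (Zhang et al., 2017).

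When similar problems are solved repeatedly, an algorithm can be fitted to their distribution. Chen, Sun & Song (2022) proposed `PLISA`, an unrolled path-following algorithm with one learnable regularization parameter per coordinate. In their ablation study, tying these parameters raises the error from 1.34 to 18.25. Their theory accounts for a factor of $\log d$. It assumes bounded sparse eigenvalues, under which classic algorithms are already nearly optimal. It also bounds the generalization gap by roughly $\sqrt{d/m}$ for $m$ training problems.

We revisit their two questions on the designs where classic algorithms do badly.

1. **Capacity:** How accurate is the best entry-wise regularization when the design is arbitrary?
2. **Generalization:** How many training problems does it take to find it, and can this be done efficiently?

Our contributions are the following.

**1. The exact capacity.** For every design, and every signal distribution with independent or suitably diffuse entries, some weights give the Lasso the geometric mean of the slow and fast rates. A matching lower bound holds even when the distribution is known.

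**2. The exact learning curve.** With $m$ training problems, the slow rate is divided by $m$ until the capacity is reached, and no training method does better. The required $m$ does not grow with $d$. Most coordinates may never be nonzero in the training set.

**3. A training rule.** Our rule, Pin-and-Peel, treats the weights as a box in which the noise should lie. It conditions the noise on each training problem and shrinks the box accordingly. The analysis charges the shrinkage bias on a problem to the resulting decrease of the weights.

Table 1: Prediction error on the worst design, for unit noise and unit coefficients, in the regime of Theorem 3.2.

| Lasso weights | Training problems | Error |
|---|---|---|
| common | unlimited | $\gtrsim s\,n^{-1/2}$ |
| entry-wise | $1\le m\le(n/\log d)^{1/4}$ | $\asymp (s/m)(\log d/n)^{1/2}$ |
| entry-wise | $m\ge(n/\log d)^{1/4}$ | $\asymp s(\log d/n)^{3/4}$ |

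## 2 PIN-AND-PEEL: LEARNING ENTRY-WISE REGULARIZATION

### 2.1 A BRIEF INTRODUCTION TO `PLISA`

Let $L_n$ be an empirical loss. `PLISA` starts at $\beta=0$ and takes proximal gradient steps on $L_n$ plus a separable penalty, following Wang et al. (2014). The penalty is a learned mixture of $\ell_1$, MCP and SCAD. Its entry-wise parameters decrease from block to block until they reach a learned target $\lambda\in\mathbb R_+^d$.

Our upper bounds use only the $\ell_1$ penalty and one block. Write

$$F_\lambda(\beta)=L_n(\beta)+\|\lambda\circ\beta\|_1,$$

and let $\widehat\beta_\lambda$ be any output that satisfies

$$F_\lambda(\widehat\beta_\lambda)\le F_\lambda(\beta^*)+\Delta. \tag{1}$$

An exact minimizer, the *weighted Lasso*, has $\Delta=0$. If $L_n$ is convex with $1/\alpha$-Lipschitz gradient, the standard analysis of proximal gradient descent gives $\Delta=\|\beta^*\|_2^2/(2\alpha K)$ after $K$ layers with step size $\alpha$ (Beck & Teboulle, 2009).

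### 2.2 LEARNING-TO-LEARN SETTING

We observe $m$ independent training problems with their true parameters $\beta^{(1)},\dots,\beta^{(m)}$. We are evaluated on a new problem from the same distribution. Write $\|h\|_Q^2=h^\top Qh$.

**Assumption 2.1** (Problem distribution). *There are a known matrix $Q\succeq0$ with $Q_{jj}\le1$, a known $\sigma>0$, and numbers $s\ge1$ and $A>0$ such that:*

*(a) $L_n(\beta^*+h)\ge L_n(\beta^*)+\langle\nabla L_n(\beta^*),h\rangle+\frac12\|h\|_Q^2$ for all $h$.*

*(b) Given $\beta^*$, the score $-\nabla L_n(\beta^*)$ is dominated in convex order by $N(0,\sigma^2Q/n)$.*

*(c) The law of $\beta^*$ is $(s,A)$-diffuse (Definition B.1).*

For least squares with $N(0,\sigma^2)$ noise, (a) and (b) hold with $Q=X^\top X/n$ for **every** design whose columns have norm at most $\sqrt n$. The matrix $Q$ may be singular, and columns may repeat. We therefore measure the prediction error $\|\widehat\beta_\lambda-\beta^*\|_Q^2$.

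Condition (c) says that seeing some entries does not greatly increase the expected size of the others. Every law with independent entries satisfies it whenever $\mathbb E\|\beta^*\|_0\le s$ and $\mathbb E\|\beta^*\|_1\le A$. Uniformly random supports with independent values, as in the experiments of Chen et al. (2022), satisfy it with $A=2\mathbb E\|\beta^*\|_1$.

We denote the slow and fast rates by

$$\mathsf S=\sigma A\sqrt{\frac{\log 4d}{n}},\qquad \mathsf F=\frac{\sigma^2s\log 4d}{n}.$$

### 2.3 THE TRAINING RULE

Let $\gamma=N(0,\nu^2Q)$, with $\nu=\sigma/\sqrt n$ unless stated otherwise. The rule maintains a box $E\subseteq\mathbb R^d$ and barriers $b_{j,+},b_{j,-}$. Every $u\in E$ satisfies $zu_j\le b_{j,z}$ for all $j$ and both signs $z$.

**Algorithm 1: Pin-and-Peel**

*Input:* $Q$, $\nu$, and $\beta^{(1)},\dots,\beta^{(m)}$.

Set $W=\nu\sqrt{2\log4d}$, $\eta=W/m$, $\tau=1/(8dm)$ and $\lambda^0=(W,\dots,W)$.

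For $i=1,\dots,m$:

1. Set $b_{j,\pm}\leftarrow\lambda_j^{i-1}$ and $E\leftarrow\prod_j[-\lambda_j^{i-1},\lambda_j^{i-1}]$. Call Peel.
2. Visit the indices $j\in\operatorname{supp}\beta^{(i)}$ in uniformly random order. For each, with $z=\operatorname{sign}\beta_j^{(i)}$, *pin* it by setting $E\leftarrow E\cap\{zu_j\ge b_{j,z}-\eta\}$. Then call Peel.
3. Set $\lambda_j^i=(b_{j,+}+b_{j,-})/2$ for all $j$.

Return $\widehat\lambda=\frac1m\sum_{i=0}^{m-1}\lambda^i$.

**Algorithm 2: Peel**

While some $(j,z)$ has $\gamma(zu_j\ge b_{j,z}-\eta\mid E)<\tau$, set $b_{j,z}\leftarrow b_{j,z}-\eta$ and then $E\leftarrow E\cap\{zu_j\le b_{j,z}\}$.

Pinning moves the noise toward the face of the box that certifies the training signal. Through the correlations in $Q$, this can put other faces out of reach. Peeling lowers those faces, including faces of coordinates that have never been seen.

## 3 CAPACITY OF ENTRY-WISE REGULARIZATION

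How much can $d$ weights compensate for an ill-conditioned design? We give matching upper and lower bounds.

### 3.1 FIRST MAIN RESULT: CAPACITY

**Theorem 3.1** (Capacity). *Under Assumption 2.1, there is a deterministic $\lambda\in\mathbb R_+^d$ such that*

$$\mathbb E\|\widehat\beta_\lambda-\beta^*\|_Q^2\le\underbrace{4\,\mathbb E\Delta}_{\text{optimization error}}+\underbrace{49\sqrt{\mathsf S\mathsf F}+32\,\mathsf F}_{\text{statistical error}}.$$

*See Appendix D for the proof.*

For the lower bounds, take $\sigma=1$, $n\le d\le n^2$, an integer $1\le s\le n^{1/3}$, and $n$ larger than an absolute constant. Call a least-squares problem distribution *standard* if:

- its design is fixed, with column norms at most $\sqrt n$;
- its noise is $N(0,I)$;
- the entries of $\beta^*$ are independent, lie in $\{0,\pm1\}$, and satisfy $\mathbb E\|\beta^*\|_0\le s$.

Assumption 2.1 then holds with $A=s$.

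A *separable estimator* is either of the following:

- the minimizer of least squares plus $\sum_jP_j(\beta_j)$, for arbitrary closed proper convex functions $P_j$;
- a stationary limit point of `PLISA`, with any entry-wise targets and any mixture of its three penalties.

The penalties may depend on the design and on training data, but not on the test response.

**Theorem 3.2** (Limits of capacity). *There is an absolute $c>0$ such that each statement below holds for some standard distribution.*

*(a) Every weighted Lasso has expected error at least $c\,s(\log d/n)^{3/4}$.*

*(b) Every separable estimator has expected error at least $c\,s\,n^{-3/4}$.*

*(c) Every Lasso with a common weight has expected error at least $c\,s\,n^{-1/2}$. Here all nonzero columns have the same norm, and their coefficients are identically distributed.*

*See Appendix E for the proof.*

*(i) Effect of entry-wise weights.* Theorem 3.1 and part (c) separate learned weights from the best common weight by a factor of $n^{1/4}$, up to logarithms. In that example all nonzero columns are equally likely to be active. The gain comes from adapting to their correlations.

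*(ii) Effect of the penalty shape.* By part (b), learning the penalty function within these families cannot improve the worst-design exponent.

*(iii) Signals of unit energy.* Suppose the columns have norm $\sqrt n$ and $\mathbb E\|X\beta^*\|_2^2\le n$. Let the support be a uniform $s$-subset with $s\le d/2$, and let the values be independent and symmetric. Then $\mathbb E\|\beta^*\|_2^2\le1$, so we can take $A=2\sqrt s$. For $\mathsf F\le1$, the statistical error becomes $O\big((\sigma^2s\log d/n)^{3/4}\big)$.

## 4 GENERALIZATION ANALYSIS

Can $d$ weights be learned from far fewer than $d$ problems? We answer this by analyzing Algorithm 1 directly, without uniform convergence.

### 4.1 SECOND MAIN RESULT: THE LEARNING CURVE

For $c>0$, define

$$\Omega(h)=\|\lambda\circ(\beta+h)\|_1-\|\lambda\circ\beta\|_1,\qquad
\ell_c(\lambda;\beta,\xi)=\sup_h\big\{\langle\xi,h\rangle-\Omega(h)-c\|h\|_Q^2\big\}. \tag{2}$$

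The loss $\ell_c$ is nonnegative, convex in $\lambda$, and convex in $\xi$. It measures how far a score $\xi$ can pull the estimator from $\beta$. The following lemma is the main step.

**Lemma 4.1** (Loss of the learned weights). *Let the signal law be $(s,A)$-diffuse, let $Q_{jj}\le1$, and run Algorithm 1 with any $\nu>0$. Let $(\beta^*,\xi)$ be independent of the training run, with $\beta^*$ drawn from the signal law. Suppose that, given $\beta^*$, $\xi$ is dominated in convex order by $N(0,\nu^2Q)$. Then for every $c>0$,*

$$\mathbb E\,\ell_c(\widehat\lambda;\beta^*,\xi)\le\frac{\nu^2\,ms\log(8dm)}{c}+\frac{3\nu A\sqrt{2\log4d}}{m}.$$

*See Appendix C for the proof.*

**Cost of conditioning.** Each pin keeps at least a fraction $\tau$ of the Gaussian mass. After $m$ problems the box still has mass about $\tau^{ms}$, so typical noise lies close to it. This gives the first term.

**Progress from conditioning.** A problem suffers shrinkage bias when its coordinates cannot reach their barriers simultaneously. Since the next coordinate is random, a large expected bias means that many barriers have been lowered. The weights can fall by at most $W$ in total. This gives the second term.

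**Theorem 4.1** (Learning curve). *Under Assumption 2.1, the output of Algorithm 1 satisfies*

$$\mathbb E\|\widehat\beta_{\widehat\lambda}-\beta^*\|_Q^2\le4\,\mathbb E\Delta+\frac{17\,\mathsf S}{m}+\frac{16\,\sigma^2ms\log(8dm)}{n}.$$

*The expectation is over training and test problems. An implementation by sampling runs in time polynomial in $d$ and $m$, and satisfies the same bound with doubled constants. See Appendix D for the proof.*

When more than $m_*=\lceil\sqrt{\mathsf S/\mathsf F}\rceil$ problems are available, we use only $m_*$ of them. On standard distributions this gives the bound in the abstract, and the next theorem shows that it is optimal.

**Theorem 4.2** (Lower bound for all training methods). *Fix $m\ge1$ and any randomized method that maps the design and $m$ labeled training problems to Lasso weights. On some standard distribution, its expected test error is at least*

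$$c\left(\frac sm\Big(\frac{\log d}n\Big)^{1/2}+s\Big(\frac{\log d}n\Big)^{3/4}\right).$$

*If the method may output any separable estimator, the same holds with $\log d$ replaced by $1$. See Appendix E for the proof.*

## 5 EXTENSION TO RANDOM DESIGNS

Each problem may come with its own design. Suppose its rows are independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}\le1$, and its noise is $N(0,\sigma^2I)$. The design, noise and signal are independent, and $n\ge2$.

Training uses a fixed matrix $Q$ with $\Sigma/4\preceq Q\preceq\Sigma$. Half the sample covariance of $O(d)$ separate unlabeled rows has this property with high probability.

**Theorem 5.1** (Arbitrary covariance). *Let the signal law be $(s,A)$-diffuse.*

*(a) If $\sigma>0$ and $\nu=8\sigma/\sqrt n$, the weighted Lasso satisfies*

$$\mathbb E\min\big\{\|\widehat\beta_{\widehat\lambda}-\beta^*\|_\Sigma^2,\sigma^2\big\}\le C\left(\frac{\mathsf S}{m}+\frac{\sigma^2ms\log(8dm)}n\right).$$

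*(b) If $\sigma=0$ and $\nu=1$, every minimizer $\widehat\beta$ of $\|\widehat\lambda\circ\beta\|_1$ subject to $X\beta=y$ satisfies, for all $t>0$,*

$$\mathbb P\big(\|\widehat\beta-\beta^*\|_\Sigma\ge t\big)\le\frac{400\,ms\log(8dm)}n+\frac{85A\sqrt{\log4d}}{mt\sqrt n}+e^{-n/50}.$$

In (b), take $m$ to be a small constant multiple of $n/(s\log(dn))$. The squared error is then $O(A^2s^2\log^3(dn)/n^3)$ with probability $0.9$. The usual covariance-free bound for basis pursuit is $O(A^2\log d/n)$. The proof is in Appendix G.

## 6 RELATED WORK

**Correlated designs.** Foygel & Srebro (2011) and Dalalyan et al. (2017) showed that the slow rate of the Lasso is sharp. Zhang et al. (2017) extended this to separable penalties, so some restriction on the signal law is necessary. Zhang et al. (2014) proved a computational lower bound for estimators with sparse output. Intermediate rates were known under entropy conditions on the columns (van de Geer & Lederer, 2013). Preconditioning and rescaling help for structured covariances (Kelner et al., 2021; 2024).

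The closest result is that of Chandrasekaran, Meka & Stavropoulos (2025). For any design, a uniformly random support and $\|X\beta^*\|_2^2\le n$, they obtain error

$$O\!\left(\frac{\sigma s\log\log\kappa}{\sqrt n}\Big(\frac{s}{\sqrt\delta}+\sqrt{\log d}\Big)\right)$$

on a $1-\delta$ fraction of supports. Here $\kappa$ is a sparse condition number, and the algorithm changes basis. Our bound $(\sigma^2s\log d/n)^{3/4}$ has better exponents in $n$ and $s$, has no dependence on $\kappa$, and needs only diagonal weights. Their theorem lets an adversary choose the coefficients after seeing the support, which ours does not.

**Learning regularizers.** Díaz et al. (2018) choose $\ell_1$ weights from a known signal distribution for isotropic Gaussian measurements. Tuning across instances has been analyzed through Rademacher complexity and pseudo-dimension (Chen et al., 2022; Balcan et al., 2022; Le et al., 2026; Nguyen & Nguyen, 2026). For entry-wise weights, those bounds are polynomial in $d$. They control the gap to the best weights, whereas we bound the error itself.

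**Techniques.** Bounding risk by a Gaussian distance to dual certificates follows Oymak & Hassibi (2016). The use of convex sets with exponentially small Gaussian mass is familiar from discrepancy theory (Rothvoss, 2017). Our telescoping argument is inspired by the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012), with barriers in place of entropies. The final averaging is online-to-batch conversion (Cesa-Bianchi et al., 2004). The two-column block in Lemma F.1 adapts examples of Candès & Plan (2009) and Zhang et al. (2017).

## 7 DISCUSSION

We determined the worst-design accuracy of learned entry-wise regularization and the number of problems needed to reach it. The lower bounds concern expected error and penalties fixed before the test response is seen. They are not computational lower bounds. We do not know whether fixed weights can attain the fast rate with constant probability when $s$ is small. Algorithm 1 samples truncated Gaussians, and we have not tested it in practice. It would be useful to know whether gradient-based training follows the same learning curve.

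## A NOTATION AND CITED FACTS

The letter $g$ denotes a standard Gaussian vector. Convex domination of $\xi$ by $U$ means that $\mathbb Ef(\xi)\le\mathbb Ef(U)$ for all convex $f$. By monotone approximation, this includes nonnegative lower semicontinuous convex $f$ with infinite values. The Gaussian width of a set is $\mathrm w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle$.

1. **Log-concavity** (Prékopa, 1973). A Gaussian measure satisfies $\gamma(\frac12E+\frac12E')\ge\sqrt{\gamma(E)\gamma(E')}$ for closed convex sets $E,E'$.
2. **Transportation** (Talagrand, 1996). For closed $D$, $\mathbb E\operatorname{dist}(g,D)^2\le2\log(1/\mathbb P(g\in D))$.
3. **Escape through a mesh** (Gordon, 1988). Let $Z$ be a standard Gaussian matrix with $k$ rows, and let $\mathcal V$ lie on the sphere of radius $t$. With probability at least $1-e^{-x^2/2}$,
$$\inf_{v\in\mathcal V}\|Zv\|_2\ge \frac{tk}{\sqrt{k+1}}-\mathrm w(\mathcal V)-tx.$$
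4. **Contraction and moments** (Ledoux & Talagrand, 1991). A vector with independent symmetric entries in $[-b,b]$ is dominated in convex order by $b\sqrt{\pi/2}\,g$. Every norm $N$ satisfies $\mathbb EN(g)^2\le C(\mathbb EN(g))^2$.
5. **Sampling** (Lovász & Vempala, 2007). A log-concave density on a convex body can be sampled to total variation error $\epsilon$ in time polynomial in the dimension, $1/\epsilon$, and the logarithms of its rounding parameters. We count real arithmetic operations.

## B PROBLEM SPACE ASSUMPTIONS

**Definition B.1** (Diffuse signals). *The law of $\beta$ is $(s,A)$-diffuse if $\mathbb E\|\beta\|_0\le s$ and we can write $\beta=\sum_{t=1}^TZ_te_{J_t}$, with distinct indices $J_t$ and with $(J_t,Z_t)$ adapted to a filtration $(\mathcal F_t)$, so that:*

*(i) given $\beta$, its nonzero entries appear in uniformly random order;*

*(ii) there are constants $a_j$ with $\sum_ja_j\le A$ such that, almost surely,*

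$$\sum_t\mathbb E\big[|Z_t|\mathbb 1\{J_t=j\}\mid\mathcal F_{t-1}\big]\le a_j\quad\text{for all }j. \tag{3}$$

In particular, $\mathbb E\|\beta\|_1\le A$. Algorithm 1 does not need to know the $a_j$.

**Independent or weakly dependent entries.** Suppose $\mathbb E[|\beta_j|\mid\beta_{-j}]\le a_j$. Put an independent uniform permutation in $\mathcal F_0$, and reveal all $d$ entries in that order. The tower rule gives (3). For independent entries, $a_j=\mathbb E|\beta_j|$.

**Uniform supports.** Let the support be a uniform $s$-subset of a set $V$ with $|V|\ge2s$. Let coordinate $j$ take an independent value $B_j$ when selected. Draw the support sequentially without replacement. The left side of (3) is at most $s\mathbb E|B_j|/(|V|-s+1)\le2\mathbb E|\beta_j|$.

## C ANALYSIS OF THE TRAINING RULE: PROOF OF LEMMA 4.1

Let $E_i$ be the box at the end of round $i$, and let $K_\lambda=\prod_j[-\lambda_j,\lambda_j]$. We allow Peel some tolerance. It may lower a barrier whenever the conditional probability is at most $2\tau$, and it stops only when all these probabilities are at least $\tau$.

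**Step 1: the boxes stay large.** A lowering keeps at least a fraction $1-2\tau$ of $\gamma(E)$. A pin follows a call to Peel, so it keeps at least a fraction $\tau$.

For $u,u'\in E_i$, we have $|u_j-u_j'|\le b_{j,+}+b_{j,-}$. Hence $\frac12(E_i-E_i)\subseteq K_{\lambda^i}$. By symmetry of $\gamma$ and Fact 1,

$$\gamma(K_{\lambda^i})\ge\gamma(E_i).$$

Thus no mass is lost between rounds. A union bound gives $\gamma(K_{\lambda^0})\ge1/2$, so $E$ is never empty.

The total width $\sum_j(b_{j,+}+b_{j,-})$ is therefore nonnegative. It starts at $2dW$, is preserved between rounds, and drops by $\eta$ at each lowering. There are at most $2dm$ lowerings in the entire run, and $(1-2\tau)^{2dm}\ge1/2$. Counting the pins gives

$$\mathbb E\log\frac1{\gamma(E_i)}\le\log4+ms\log(8dm)\le2ms\log(8dm). \tag{4}$$

**Step 2: the gaps telescope.** Fix a round $i$, condition on the earlier rounds, and write $\lambda=\lambda^{i-1}$ and $\beta=\beta^{(i)}$. By Definition B.1(i), we may take the algorithm's order to be that of $(J_t,Z_t)$.

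Let $b^t$ be the barriers after step $t$ and its peeling. Let $b^0$ be the barriers after the initial peeling. Steps with $Z_t=0$ change nothing. Put

$$D_j^t=2\lambda_j-b^t_{j,+}-b^t_{j,-}.$$

Barriers only decrease. Hence $D_j^t$ is adapted and nondecreasing, and

$$0\le\lambda_j-b_{j,z}^t\le D_j^t\le D_j^T=2(\lambda_j^{i-1}-\lambda_j^i).$$

Every pin remains in force until the round ends. So every $u\in E_i$ satisfies

$$\|\lambda\circ\beta\|_1-\langle u,\beta\rangle\le\Gamma_i:=\sum_t|Z_t|\big(D_{J_t}^{t-1}+\eta\big). \tag{5}$$

The vector $D^{t-1}$ is known before step $t$. Using its monotonicity and then (3),

$$\mathbb E\sum_t|Z_t|D_{J_t}^{t-1}
=\mathbb E\sum_j\sum_tD_j^{t-1}\,\mathbb E\big[|Z_t|\mathbb 1\{J_t=j\}\mid\mathcal F_{t-1}\big]
\le2\,\mathbb E\sum_ja_j(\lambda_j^{i-1}-\lambda_j^i).$$

Sum over the rounds. Since $\lambda^m\ge0$ and $m\eta=W$,

$$\sum_{i=1}^m\mathbb E\Gamma_i\le2WA+m\eta A=3WA. \tag{6}$$

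**Step 3: a large box with a small gap bounds the loss.** For $u\in E_i\subseteq K_\lambda$ and any $h$, (5) gives

$$\langle u,h\rangle-\Omega(h)=\big[\langle u,\beta+h\rangle-\|\lambda\circ(\beta+h)\|_1\big]+\big[\|\lambda\circ\beta\|_1-\langle u,\beta\rangle\big]\le\Gamma_i.$$

Let $U=\nu Q^{1/2}g$ be independent of the run. Let $g'$ be the point nearest to $g$ with $\nu Q^{1/2}g'\in E_i$. Then

$$\langle U,h\rangle-\Omega(h)-c\|h\|_Q^2\le\Gamma_i+\nu\|g-g'\|_2\|h\|_Q-c\|h\|_Q^2\le\Gamma_i+\frac{\nu^2\|g-g'\|_2^2}{4c}.$$

By Fact 2 and (4),

$$\mathbb E\,\ell_c(\lambda^{i-1};\beta^{(i)},U)\le\mathbb E\Gamma_i+\frac{\nu^2ms\log(8dm)}c. \tag{7}$$

**Step 4: averaging.** Convexity in $\xi$, followed by convexity in $\lambda$, gives

$$\mathbb E\,\ell_c(\widehat\lambda;\beta^*,\xi)\le\frac1m\sum_{i=1}^m\mathbb E\,\ell_c(\lambda^{i-1};\beta^*,U).$$

Since $\beta^{(i)}$ is independent of $\lambda^{i-1}$, the $i$-th term equals the left side of (7). Equation (6) completes the proof. $\square$

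## D CAPACITY AND GENERALIZATION: PROOFS OF THEOREMS 4.1 AND 3.1

**Theorem 4.1.** Let $h=\widehat\beta_\lambda-\beta^*$ and $\xi=-\nabla L_n(\beta^*)$. Assumption 2.1(a) and (1) give $\frac12\|h\|_Q^2\le\langle\xi,h\rangle-\Omega(h)+\Delta$. Therefore

$$\|h\|_Q^2\le4\ell_{1/4}(\lambda;\beta^*,\xi)+4\Delta. \tag{8}$$

Apply Lemma 4.1 with $\nu=\sigma/\sqrt n$, and note that $12\sqrt2<17$.

For the running time, there are at most $2dm$ lowerings and $dm$ pins. By Step 1, each polytope $\{g:\nu Q^{1/2}g\in E\}$ has Gaussian mass at least $\tau^{dm}/4$. Its part within a ball of polynomial radius carries nearly all of that mass and contains a ball of radius $\exp(-\operatorname{poly}(d,m))$. So Fact 5 applies.

Polynomially many samples distinguish probabilities below $\tau$ from those above $2\tau$ throughout the run. The failure probability can be made at most $1/(dm)$, conditionally on the training data. We cap the running time and truncate the weights to $[0,W]$. On failure, using $u=0$ in Step 3 bounds the expected loss by $\nu^2d/(4c)+W\|\beta\|_1$. Failures therefore add less than the bound in Lemma 4.1. $\square$

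**Theorem 3.1.** Let $m=\lceil\sqrt{\mathsf S/\mathsf F}\rceil$. If $m\le2d$, then $\log(8dm)\le2\log4d$, and Lemma 4.1 gives

$$4\,\mathbb E\ell_{1/4}(\widehat\lambda;\beta^*,\xi)\le17\,\mathsf S/m+32\,m\mathsf F\le49\sqrt{\mathsf S\mathsf F}+32\,\mathsf F.$$

Some realization of $\widehat\lambda$ does at least this well.

If $m>2d$, take $\lambda=0$. Then $4\mathbb E\ell_{1/4}\le4\sigma^2d/n\le2\sqrt{\mathsf S\mathsf F}$. In both cases (8) finishes the proof. $\square$

## E LOWER BOUNDS: PROOFS OF THEOREMS 3.2 AND 4.2

In this appendix and the next, put $R=\sqrt n$ and multiply the objective by $n$. The loss becomes $\frac12\|y-X\beta\|_2^2$, and the weights become $w_j=n\lambda_j$. The *cost* of an estimate is $\|X(\widehat\beta-\beta^*)\|_2^2$, which is $n$ times its error.

We use block-diagonal designs padded with zeros. Both kinds of separable estimator act on each block separately. Appendix F constructs two blocks:

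- one with parameter $q=1$ and two rows and columns, for all separable estimators;
- one with $q\asymp\log d$ and at most $n^{1/7}$ rows and columns, for the weighted Lasso.

Put $\Lambda=R/\sqrt q$. For each $p\le1/2$, a block has an *active law* with independent entries and expected sparsity at most $p$. For an absolute $c_0>0$, every choice of penalties makes the block at least one of the following:

- **noisy:** its expected cost at the zero signal is at least $c_0q$;
- **blind:** its expected cost under the active law is at least $c_0p^2q\Lambda$.

The constructions below use at most $4s\Lambda\le4n^{5/6}$ blocks. They therefore fit in an $n\times d$ matrix.

**Theorem 3.2(a) and (b).** Take $sk$ active blocks, with $k=\lfloor\sqrt\Lambda\rfloor$ and $p=1/k$. Each block has zero signal with probability at least $1/2$. A noisy block thus costs at least $c_0q/2$. A blind block costs at least $c_0q\Lambda/k^2\ge c_0q$. The error is at least

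$$\frac{c_0skq}{2n}\gtrsim s\Big(\frac qn\Big)^{3/4}.$$

**Theorem 4.2.** The previous bound holds for all penalties, so it holds for learned ones. It suffices to prove the term $(s/m)\sqrt{q/n}$ when $m\le\sqrt\Lambda$.

Take $2sm$ groups of $G=\lceil\Lambda/m^2\rceil$ blocks. In each group, independently choose one block uniformly at random. Give it the active law with $p=1/(2m)$, and give the other blocks the zero signal. Every such choice defines a standard distribution.

With probability at least $1/2$, a given group has zero signal in all $m$ training problems. In that case, conditionally on the training data, its active block is still uniform. If at least half its blocks are noisy, the group costs at least $c_0qG/4$. Otherwise the active block is blind with probability at least $1/2$, and the group costs at least $c_0q\Lambda/(8m^2)$.

The error, averaged over the choice of distribution, is therefore at least

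$$\frac1n\cdot2sm\cdot\frac12\cdot\frac{c_0q\Lambda}{8m^2}=\frac{c_0s}{8m}\sqrt{\frac qn}.$$

Some choice attains at least this average.

**Theorem 3.2(c).** Let $k=\lfloor(n-1)/2\rfloor$ and $\rho=\sqrt R/2$. Use the columns

$$x_j=\sqrt{R^2-\rho^2}\,e_0+\rho e_j\quad(1\le j\le k),\qquad x_j=Re_j\quad(k<j\le2k).$$

Each of these coefficients equals $1$ or $-1$ with probability $s/(4k)$ each. Let $w$ be the common weight, $g$ the noise, and $r=y-X\widehat\beta$.

If $w\le R$, optimality gives $|r_j|\le1$ for $k<j\le2k$. The expected cost is at least $k\,\mathbb E(|g_1|-1)_+^2\gtrsim n\ge sR$.

If $w>R$, let $S_\pm=\{j\le k:\beta_j^*=\pm1,\ |g_j|\le\rho\}$. Suppose $j\in S_+$ has $\widehat\beta_j>0$ and $l\in S_-$ has $\widehat\beta_l<0$. Since $r_j=g_j+\rho(\beta_j^*-\widehat\beta_j)$, optimality would give

$$2w=\langle x_j-x_l,r\rangle=\rho(r_j-r_l)\le4\rho^2=R,$$

a contradiction. So all coefficients in one of the two sets are wrong by at least one, and the cost is at least $\rho^2\min(|S_+|,|S_-|)$.

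Count $S_+$ and $S_-$ on disjoint halves of $\{1,\dots,k\}$. This gives two independent binomial variables with means at least $s/10$, so the expected minimum is $\gtrsim s$. In both cases the error is $\gtrsim sR/n=s/\sqrt n$. $\square$

## F KEY LEMMAS

**Lemma F.1** (Two-column block). *Let $\rho=\sqrt R/2$ and $x_{1,2}=(\sqrt{R^2-\rho^2},\pm\rho)$. Under the active law, let $\beta_1^*$ and $-\beta_2^*$ be independent Bernoulli$(p/2)$ variables. Every separable estimator is noisy or blind with $q=1$.*

*Proof.* The signal $(1,-1)$ has probability $p^2/4$ and mean response $(0,2\rho)$. For blindness it suffices to show an expected cost $\gtrsim R$ on this signal. We use

$$\|h_1x_1+h_2x_2\|_2^2\ge2\rho^2\|h\|_2^2. \tag{9}$$

*Convex penalties.* The fitted value $\widehat y(y)$ is a proximal map, so it is 1-Lipschitz. Let $e=(1,0)$. Suppose $\|\widehat y(e)\|_2>1/4$ or $\|\widehat y(-e)\|_2>1/4$. Then the fit has norm at least $1/8$ on a disc of radius $1/8$ around that point, and the block is noisy.

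Otherwise, (9) puts both coefficients in $(-1/2,1/2)$ at the responses $\pm e$. Optimality says that $\langle x_j,y-\widehat y\rangle\in\partial P_j(\widehat\beta_j)$. At $y=e$, this gives a subgradient of $P_1$ that is at least $R/2$. At $y=-e$, it gives a subgradient of $P_2$ that is at most $-R/2$.

Now take $y=(0,2\rho)+g$ with $g_2\le0$, and suppose the cost is at most $\rho^2/4$. By (9), $\widehat\beta_1>1/2$ and $\widehat\beta_2<-1/2$. Monotonicity of subgradients gives

$$R\le\langle x_1-x_2,y-\widehat y\rangle\le2\rho(g_2+\rho/2)\le R/4,$$

which is impossible. So the expected cost on this signal is at least $\rho^2/8$.

*`PLISA`.* All its penalties have subgradients bounded in absolute value by the target weights $w_j$. If some $w_j\le R$, stationarity gives $|\langle x_j/R,y-\widehat y\rangle|\le1$. At the zero signal, the cost is then at least $(|\langle x_j/R,g\rangle|-1)_+^2$, and the block is noisy.

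Otherwise take the signal $(1,-1)$ and $\|g\|_2\le1/2$, an event of constant probability. Both coordinates satisfy $|\langle x_j,y\rangle|\le2\rho^2+R/2=R<w_j$. Along the path the weights are at least $w_j$, and the concave part of the penalty has derivative zero at the origin. Every layer therefore returns zero, and the cost is $4\rho^2=R$. $\square$

**Lemma F.2** (Block with logarithmic dimension). *For some integer $q\asymp\log n$, there is a block with at most $n^{1/7}$ rows and columns, and column norms at most $R$, on which every weighted Lasso is noisy or blind.*

*Proof.* Let

$$\mathcal N=\{z\in\tfrac1{20}\mathbb Z^q:\|z\|_2\le2\sqrt q\}.$$

A volume bound gives $|\mathcal N|\le C^q$. Choose $q\asymp\log n$ with $q+|\mathcal N|\le n^{1/7}$. Put $\mu=R/(4\sqrt q)$ and $\rho^2=\mu q/100$. Use the columns

$$x_z=(\mu z,\rho e_z)\in\mathbb R^q\oplus\mathbb R^{\mathcal N}.$$

For $g\in\mathbb R^q$, let $\tilde g$ be its rounding to $\frac1{20}\mathbb Z^q$. Under the active law, the entries $\beta_z^*$ are independent Bernoulli variables with means $p\,\mathbb P(\tilde g=z)$.

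Given the weights, define a convex body and a norm by

$$K=\{\theta:\mu|\langle z,\theta\rangle|\le w_z+\rho^2\text{ for all }z\in\mathcal N\},\qquad N(z)=\sup_{\theta\in K}\langle z,\theta\rangle.$$

Since $\rho^2/q\to\infty$, all noise entries in $\mathbb R^{\mathcal N}$ are at most $\rho/2$ in absolute value with probability $1-o(1)$. Work on this event, and call the estimate *accurate* if its cost is at most $\rho^2/4$.

An accurate estimate has $\|\widehat\beta-\beta^*\|_\infty\le1/2$. Its residual $(\theta,\zeta)$ has $\|\zeta\|_\infty\le\rho$, so the optimality conditions give $\theta\in K$.

If the signal is $e_z+e_{z'}$ with $z\ne z'$, both estimated coefficients are positive. Then $\mu\langle z,\theta\rangle\ge w_z-\rho^2\ge\mu N(z)-2\rho^2$, and likewise for $z'$. Accuracy on this signal therefore implies

$$N(z)+N(z')-N(z+z')\le4\rho^2/\mu=q/25. \tag{10}$$

Let $M=\mathbb EN(g)$.

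*Case $M\le q/2$.* Take the zero signal, and let $g$ be the noise in $\mathbb R^q$. With probability at least $1/3-o(1)$, we have $N(g)\le3q/4$ and $0.9q\le\|g\|_2^2\le1.1q$. Every $\theta\in K$ then satisfies

$$\|g-\theta\|_2\ge\frac{\|g\|_2^2-N(g)}{\|g\|_2}\ge\frac{\sqrt q}8.$$

The vector $g-\theta$ is part of the fitted value. So the cost is at least $\min(q/64,\rho^2/4)$, and the block is noisy.

*Case $M>q/2$.* For independent $g,g'$, let $D=N(\tilde g)+N(\tilde g')-N(\tilde g+\tilde g')\ge0$. The rounding errors are independent, symmetric and bounded by $1/40$. Fact 4 gives $\mathbb EN(\tilde g-g)\le M/30$ and $\mathbb ED^2\le CM^2$. Also $\mathbb EN(g+g')=\sqrt2M$, so

$$\mathbb ED\ge(2-\sqrt2-4/30)M\ge M/3.$$

By the Paley–Zygmund inequality, $D>q/12$ with probability bounded below by an absolute constant. With probability $1-o(1)$, $\tilde g$ and $\tilde g'$ are distinct elements of $\mathcal N$.

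The active law gives each distinct pair $\{z,z'\}$ probability at least $(1-p)p^2\,\mathbb P(\tilde g=z)\mathbb P(\tilde g=z')$. So with probability $\gtrsim p^2$, the signal is a pair that violates (10). On such a pair, the expected cost is $\gtrsim\rho^2\asymp q\Lambda$. The block is blind. $\square$

## G DETAILS OF SECTION 5: EXTENSION TO RANDOM DESIGNS

Write $X=Z\Sigma^{1/2}$, with $Z$ standard Gaussian. Note that $\|h\|_Q\le\|h\|_\Sigma$. Since $\Sigma/4\preceq Q$, the vector $\frac\nu2\Sigma^{1/2}g$ is dominated in convex order by $N(0,\nu^2Q)$.

**Proof of Theorem 5.1(a).** Let $g=Z^\top\varepsilon/\|\varepsilon\|_2$ and $\xi=\frac\nu2\Sigma^{1/2}g$. Let $Z'$ be the projection of $Z$ onto $\varepsilon^\perp$, written in an orthonormal basis. Then $g$ is standard Gaussian, and $Z'$ is a standard Gaussian matrix with $n-1$ rows, independent of $(g,\varepsilon)$. Set

$$\ell=\ell_{1/64}(\widehat\lambda;\beta^*,\xi),\qquad\bar\ell=\mathbb E[\ell\mid\widehat\lambda,\beta^*],\qquad t^2=64(\ell+\bar\ell)+\sigma^2/n.$$

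Jensen's inequality gives $\ell_{1/64}(\widehat\lambda;\beta^*,0)\le\bar\ell$. So every $h$ with $\|h\|_\Sigma=t$ satisfies

$$\langle\xi,h\rangle-\Omega(h)\le t^2/32,\qquad-\Omega(h)\le t^2/32. \tag{11}$$

Suppose that $t\le\sigma$, $\|\varepsilon\|_2\le2\sigma\sqrt n$, and $\|\widehat\beta_{\widehat\lambda}-\beta^*\|_\Sigma>t$. By convexity of the objective, some $h$ with $\|h\|_\Sigma=t$ satisfies

$$\frac{\|Xh\|_2^2}{2n}\le\omega\big(\langle\xi,h\rangle-\Omega(h)\big)-(1-\omega)\Omega(h),\qquad\omega=\frac{\|\varepsilon\|_2}{4\sigma\sqrt n}\le\frac12.$$

With (11), this gives $\|Xh\|_2\le t\sqrt n/4$. Since the left side is nonnegative, it also gives $\Omega(h)\le t^2/32$. Hence $\Sigma^{1/2}h$ belongs to

$$\mathcal V=\{\Sigma^{1/2}h:\|h\|_\Sigma=t,\ \Omega(h)\le t^2/32\}.$$

By (2),

$$\frac\nu2\,\mathrm w(\mathcal V)\le\bar\ell+\frac{t^2}{64}+\frac{t^2}{32}\le\frac{t^2}{16}.$$

Since $t\le\sigma$, it follows that $\mathrm w(\mathcal V)\le t\sqrt n/64$.

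Condition on everything except $Z'$. Fact 3 with $x=\sqrt n/5$ gives

$$\inf_{v\in\mathcal V}\|Z'v\|_2\ge t\sqrt n\Big(\frac12-\frac1{64}-\frac15\Big)>\frac{t\sqrt n}4,$$

except with probability $e^{-n/50}$. This contradicts $\|Xh\|_2\le t\sqrt n/4$.

Finally, $\mathbb P(\|\varepsilon\|_2>2\sigma\sqrt n)\le e^{-n/2}$. Therefore

$$\mathbb E\min\big\{\|\widehat\beta_{\widehat\lambda}-\beta^*\|_\Sigma^2,\sigma^2\big\}\le128\,\mathbb E\ell+\frac{\sigma^2}n+2\sigma^2e^{-n/50}.$$

Lemma 4.1 completes the proof. $\square$

**Proof of Theorem 5.1(b).** Put $c=\sqrt n/(20t)$ and $\bar\ell=\mathbb E_g\,\ell_c(\widehat\lambda;\beta^*,\frac12\Sigma^{1/2}g)$. By Lemma 4.1 and Markov's inequality,

$$\mathbb P\Big(\bar\ell>\frac{t\sqrt n}{20}\Big)\le\frac{400\,ms\log(8dm)}n+\frac{85A\sqrt{\log4d}}{mt\sqrt n}.$$

Outside this event, the set $\mathcal V=\{\Sigma^{1/2}h:\|h\|_\Sigma=t,\ \Omega(h)\le0\}$ has width at most $2(\bar\ell+ct^2)\le t\sqrt n/5$. By Fact 3 with $x=\sqrt n/5$, it misses $\ker Z$ except with probability $e^{-n/50}$.

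The error $h=\widehat\beta-\beta^*$ satisfies $Xh=0$ and $\Omega(h)\le0$. If $\|h\|_\Sigma\ge t$, convexity of $\Omega$ shows that $t\Sigma^{1/2}h/\|h\|_\Sigma$ lies in $\mathcal V\cap\ker Z$. This proves the bound. $\square$
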